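# A Tight Lower Bound and a Quartic Rate for Learning Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who minimize swap regret learn a correlated equilibrium, but lower bounds for swap regret do not restrict other ways of finding one. This paper bounds the number of plays that *any* algorithm needs under noisy bandit feedback. Suppose that one player has $A$ actions and the others have $B\le A$. For small $\varepsilon$ and sufficiently many players, we show that learning an $\varepsilon$-correlated equilibrium takes $\tilde\Theta(\min\{A^2/\varepsilon^2,\,AB/\varepsilon^4\})$ plays. This holds even if one algorithm controls all players and sees all rewards. The first term shows that the quadratic cost of swap-regret methods is unavoidable. The second shows that the optimal rate is quartic in $1/\varepsilon$ over a whole range of parameters. For $B=2$ we also determine the dependence on the number of players.

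## 1 Introduction

Consider an unknown game with $m$ players, in which player 1 has $A$ actions and every other player has $B\le A$ actions. In each time step an action profile is played, and each player receives a noisy reward whose mean is its payoff. Let $T^*=T^*(m,A,B,\varepsilon)$ denote the number of plays needed to find an $\varepsilon$-correlated equilibrium ($\varepsilon$-CE).

The standard method is to let every player minimize swap regret [7; 10]. Ito's reduction [17] achieves expected regret $O(A\sqrt T)$ against each fixed swap function under bandit feedback. Song et al. [25] and Jin et al. [18] obtained high-probability bounds of this order and deduced $T^*=\tilde O(A^2/\varepsilon^2)$, with logarithmic dependence on $m$. Coarse correlated equilibria need only $\tilde O(A/\varepsilon^2)$ plays.

It is natural to ask whether the extra factor of $A$ belongs to the problem or to the method. Lower bounds for swap regret [7; 9; 17; 24] cannot answer this. An algorithm that only seeks an equilibrium faces fixed payoffs, controls the opponents, and chooses its output with hindsight. The best previous lower bound that we know of is $\Omega(A/\varepsilon^2)$, which already holds for one player [20].

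**Table 1:** Plays needed for an $\varepsilon$-CE. The new lower bounds assume that $1/\varepsilon$ and $m$ are at least polylogarithmic in $A$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Previous work | $\tilde O(A^2/\varepsilon^2)$ [18; 25] | $\Omega(A/\varepsilon^2)$ [20] |
| $B=A$ | $\tilde O(A^2/\varepsilon^2)$ [18; 25] | matching (**Theorem 1**) |
| $m\ge\min\{A/B,\varepsilon^{-2}\}^2$ | $\tilde O(\min\{A^2/\varepsilon^2,AB/\varepsilon^4\})$ (**Corollary 1**) | matching (**Theorem 1**) |
| $B=2$ | $\tilde O(A\min\{A,m,\varepsilon^{-2}\}/\varepsilon^2)$ (**Corollary 1**) | matching (**Theorem 1**) |

### Our contribution

The main result is a lower bound for all algorithms.

**Theorem 1.** *There are absolute constants $C,A_0$ such that, if $A\ge A_0$, $2\le B\le A$, $\varepsilon\le\log^{-C}A$ and $m\ge\log^CA$, then*
$$T^*\ \ge\ \frac{A}{\varepsilon^2\log^CA}\,\min\Big\{A,\ \frac{B}{\varepsilon^2},\ B\sqrt m\Big\}.$$
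*For $B=2$, the term $\sqrt m$ can be replaced by $m$.*

The proof is in Section 4. The case $B=A$ rules out every bound of the form $A^{2-\Omega(1)}\,\mathrm{poly}(m,1/\varepsilon)$. The case $B=2$ shows that $\tilde\Omega(A^2/\varepsilon^2)$ plays can be necessary even when all but one of the players have two actions.

**Remark.** Some restriction on $\varepsilon$ is necessary, since constant average swap regret is attainable in $\tilde O(A)$ steps [9]. The constants are large, and we have not optimized them. The theorem also bounds regret in self-play. For $m\ge A^2$ and $T\ge AB$, every procedure has a game in which, with probability above $1/3$, some player's swap regret exceeds $\min\{A\sqrt T,(AB)^{1/4}T^{3/4}\}/\log^CA$.

To handle hindsight, the proof uses the $B$-action players as a betting market. By the minimax theorem, either their payoffs can be chosen to give them a profitable deviation in every instance, or their actions are consistent with some belief $\nu$ about the instance. In the latter case, instance-independent payoffs implement bets that are fair under $\nu$. These bets cancel whatever player 1 knows beyond $\nu$. Player 1's deviation then performs a binary search for a fact of which $\nu$ is unsure.

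Checking one fact costs about $A/\varepsilon^2$ plays, because the evidence is a bias of order $\varepsilon$ on one unknown action. The market can track about $B/\varepsilon^2$ facts: an action selects one of about $B$ blocks, and the signs held by the population encode about $1/\varepsilon^2$ facts of that block. Player 1 can search among about $A$ facts. These three quantities give the bound.

The lower bound is matched by simple algorithms, given in Section 5.

**Theorem 2.** *Let $\varepsilon\le1/2$ and $\Lambda=\log(mA/\varepsilon)$.*

*(a) There are uncoupled dynamics for which, after $T=O(AB\Lambda^2/\varepsilon^4)$ steps, all players have swap regret at most $\varepsilon T$ with probability at least $2/3$.*

*(b) If $B=2$, then $T^*=O(m(A+m)\Lambda^2/\varepsilon^2)$.*

## 2 Related Work

Blum and Mansour [7] and Ito [17] proved lower bounds for swap regret using adaptive environments. Dagan et al. [9] and Peng and Rubinstein [24] proved lower bounds using oblivious, tree-structured environments. They also gave algorithms that are efficient for constant $\varepsilon$. The quadratic dependence on $A$ persists in recent bounds for Markov games [16].

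With exact payoff queries, exponential lower bounds are known for deterministic algorithms and for exact correlated equilibria [6; 14]. A near-quadratic bound is known for approximate Nash equilibria of two-player games [12]. Anagnostides et al. proved hardness results for sparse correlated equilibria [3] and for concave games [2], including a query lower bound. These results do not determine $T^*$.

Several ingredients below are borrowed. Certifying non-equilibrium by Markov chains of deviations is the duality of [15; 21; 22], and Nau and McCardle [22] interpret it in terms of bets. Lemma 1 adapts Aaronson's relational adversary argument [1] to noisy queries. Lemma 2 is a Kashin representation [19]. We also use Hamming syndromes and polynomial fingerprints. Theorem 2 combines known devices: best responses to a no-regret learner [11], mini-batching [4], and cutting planes in the space of deviations [23].

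## 3 Problem Statement

Player $i$ has a payoff function $u_i$ with values in $[0,1]$. In step $t$ the algorithm chooses a profile $a^t$ and observes independent Bernoulli rewards with means $u_1(a^t),\dots,u_m(a^t)$. A distribution $\mu$ over profiles is an *$\varepsilon$-CE* if
$$\mathbf E_{a\sim\mu}[u_i(F(a_i),a_{-i})-u_i(a)]\le\varepsilon$$
for every player $i$ and every map $F$ from its action set to itself. The *swap regret* of player $i$ is $\max_F\sum_t(u_i(F(a_i^t),a^t_{-i})-u_i(a^t))$.

We define $T^*$ as the least $T$ for which some randomized algorithm, after $T$ plays, outputs an $\varepsilon$-CE with probability at least $2/3$ in every game. Tildes hide powers of $\log(mA/\varepsilon)$. We call players $2,\dots,m$ *small*.

A *deviation* is a collection of jump rates $Q(a,a')\ge0$ on one player's actions, with total rate at most 2 out of each action. Write $(Q\phi)(a)=\sum_{a'}Q(a,a')(\phi(a')-\phi(a))$. Jumping with probabilities $Q/2$ is a mixture of swap functions. Hence every $\varepsilon$-CE satisfies
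$$\mathbf E_{a\sim\mu}\big[(Q\,u_i(\cdot,a_{-i}))(a_i)\big]\le2\varepsilon.\tag{1}$$

## 4 Proof for Lower Bound

We define a hard oracle problem and then embed it in a game. Put $H=10\lceil\log_2A\rceil$. We freely use inequalities that hold for all sufficiently large $H$. We assume $B\ge8$ here and treat smaller $B$ in Appendix A.5.

### 4.1 Environment construction

Let $K=2^{d_1}$ be the largest power of two with $8K(d_1+1)\le B$ and $K\le A/(2H^2)$. Let $L=2^{d_2}$ be the largest power of two with
$$L\le\min\{A/(2H^2K),\ H^{-28}\varepsilon^{-2},\ H^{-15}\sqrt m\}.\tag{2}$$
Under the assumptions of Theorem 1, these numbers exist and satisfy
$$KL\ge\min\{A,B/\varepsilon^2,B\sqrt m\}/H^{O(1)}.\tag{3}$$
Fix a prime $q\in[H^{10},2H^{10}]$, and put $Z=\lfloor A/(2q^2)\rfloor$ and $\eta=48H\varepsilon$.

**Parity trees.** A parity tree of depth $d$ stores a bit $\omega_\xi$ at each leaf $\xi\in\{0,1\}^d$. A node $v$ of height $h$ is a set of leaves obtained by fixing the last $d-h$ coordinates. Its *label* is
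$$z_v=\sum_{\xi\in v}\omega_\xi\,(1,\xi_1,\dots,\xi_h)\in\mathbb F_2^{h+1}.$$
A *claim* at $v$ is a pair $(v,b)$ with $b\in\mathbb F_2^{h+1}$. It is *true* if $b=z_v$. There are $2^{d+1}(d+1)$ claims. Two properties follow from the definition.

- **(P1)** The labels of two children determine the label of their parent.
- **(P2)** Flipping $\omega_\xi$ changes exactly the labels of the $d+1$ nodes containing $\xi$. Flipping different leaves of $v$ gives different new values of $z_v$.

Let $v^-$ be the left child of $v$. If $v$ is a left child, let $v^+$ be its sibling. Where these are undefined, set them equal to a symbol $\bot$.

**The instance.** There is one *outer* tree of depth $d_1$. For each of its claims $\kappa$, true or false, there is an *inner* tree of depth $d_2$. Let $\sigma$ be the collection of all their bits. There are two kinds of *keys*.

- For each claim $(v,c)$ of inner tree $\kappa$, there is a key $(\kappa,v,c)$. It is true if that claim is true, and we identify the two.
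- For each possible label $c$ of the inner root, there is a *seal* $(\kappa,\star,c)$. It is true if $\kappa$ is true and $c$ is the root label of inner tree $\kappa$.

An instance consists of $\sigma$ and an index $\pi(\kappa,v)\in[Z]$ for each $\kappa$ and $v$, including $v=\star$.

An oracle query is a pair $(e,i)$ of a key $e=(\kappa,v,c)$ and an index $i\in[Z]$. It is a *hit* if $e$ is true and $i=\pi(\kappa,v)$. The answer is Bernoulli with mean $\frac12+\eta H^7$ for a hit, and $\frac12-\eta H^8$ otherwise. A hit is *final* if $e$ is a seal and $\kappa$ is a claim at the outer root.

Put $\Delta=\eta(H^7+H^8)$ and $M=\lfloor(100H\Delta)^{-2}\rfloor$. Since $\varepsilon\le H^{-14}$, both means lie in $[\frac14,\frac34]$, and $M\ge1$.

**Lemma 1.** *On a uniformly random instance, an algorithm with at most $MKLZ/20$ queries makes $HM$ or more final hits with probability at most $0.29$.*

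Let $E$ be the set of pairs $(v,c)$ that occur in keys, so that $|E|\le LH$. Put $J=100|E|$ and $\delta=(8L)^{-1/2}$.

**Lemma 2.** *There is a matrix $W\in\{\pm1\}^{J\times E}$ such that, for all $\sigma$ and $\kappa$, some $y^{\sigma,\kappa}\in[-1,1]^J$ satisfies*
$$\frac1J\sum_{j=1}^JW_{j,(v,c)}\,y_j^{\sigma,\kappa}=\delta\,\mathbf 1[(\kappa,v,c)\text{ is true}]\qquad\text{for all }(v,c)\in E.$$

**Actions.** All players have the outer nodes, the outer claims and $\bot$ as actions. Each small player has a *type* $j\in[J]$. For each $\kappa$ it has two further actions $(\kappa,\pm1)$, which form *block* $\kappa$. Player 1 also has the nodes and claims of all inner trees, and the *probes* $(i,\alpha,\beta)\in[Z]\times\mathbb F_q^2$.

This gives at most $8K(d_1+1)\le B$ actions to a small player and at most $KLH^2+Zq^2\le A$ to player 1. We pad with duplicate actions. Merging duplicates preserves the $\varepsilon$-CE property.

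Assign to the keys distinct polynomials $P_e$ over $\mathbb F_q$ of degree less than $H$. A probe $(i,\alpha,\beta)$ *matches* $e$ if $\beta=P_e(\alpha)$.

**Deviations.** The following jumps define a deviation $Q$ for player 1 and a deviation $Q_j^\sigma$ for each type $j$. They depend on the instance and are used only in the analysis.

1. Every action jumps to the outer root at rate $1/H$.
2. A node $v$ jumps to $(v,z_v)$ at rate 1. A claim at $v$ jumps at rate 1 to $v^+$ if it is true, and to $v^-$ if it is false.
3. From an outer claim $\kappa$, at rate $1/H$, player 1 jumps to the root of inner tree $\kappa$, and a small player jumps to $(\kappa,+1)$.
4. In block $\kappa$, a player of type $j$ redraws its sign at rate 1, with mean $y_j^{\sigma,\kappa}$.
5. For each true key $e=(\kappa,v,c)$, player 1 jumps at rate $1/H$ from node $v$ of tree $\kappa$ (its root if $v=\star$) to the probe $(\pi(\kappa,v),\alpha,P_e(\alpha))$, where $\alpha$ is uniform.

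All total rates are at most $1+3/H$.

### 4.2 Payoffs and analysis

The following functions on the actions of a small player are called *basic*:

- the indicator of a node, of a claim, of the set of all claims at a node, or of a block;
- the function $\psi_\kappa$ that equals $s$ at $(\kappa,s)$ and vanishes outside block $\kappa$.

Let $\mathcal F$ be the set of tuples $\phi=(\phi_j)_{j\in[J]}$ in which each $\phi_j$ is a basic function or the negative of one. Then $\log|\mathcal F|\le JH$.

A *census* is a tuple $x=(x_j)_{j\in[J]}$ of distributions over the small players' actions. Define
$$D_x^\sigma(\phi)=\frac1J\sum_j\mathbf E_{a\sim x_j}[(Q_j^\sigma\phi_j)(a)],\qquad\gamma=\frac{\delta}{H^{13}},\qquad\Gamma=\frac1{H\gamma}.$$

**Lemma 3.** *For each census $x$, the following can be chosen independently of the instance:*

- *a target key $e_x$, or no target;*
- *a function $f_x$ from player 1's actions to $[0,H^3]$ that vanishes on probes;*
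- *a tuple $\phi^{x,a}\in\Gamma\operatorname{conv}\mathcal F$ for each action $a$ of player 1.*

*They have the following property. Say that $a=(i,\alpha,\beta)$ makes the query $(e_x,i)$ if it matches $e_x$. Let $U_x(a)$ be $H^7$ if $a$ makes a hit, $-H^8$ if it makes any other query, and $f_x(a)$ if it makes no query. Then, for every instance and every $a$,*
$$(QU_x)(a)+D_x^\sigma(\phi^{x,a})\ \ge\ \frac1{2H}-H^6\,\mathbf 1[a\text{ makes a final hit}].\tag{4}$$

We first derive the theorem from Lemmas 1 and 3.

*Proof of Theorem 1.* Take $R=\lceil H^2/\gamma^2\rceil$ pairs of small players of each type. This uses $1+2JR\le L^2H^{30}\le m$ players. Any remaining players have constant payoffs and affect nobody.

Given a profile $a$, choose one *witness* from each pair by independent fair coins. Let $x$ consist of the empirical distributions of the witnesses' actions, by type. Define $x'$ in the same way for the non-witnesses. With expectations over the coins, set
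$$u_1(a)=\tfrac12+\eta\,\mathbf E[U_x(a_1)],\qquad u_i(a)=\tfrac12+\eta\,\mathbf E\big[\mathbf 1[i\text{ is not a witness}]\;\phi^{x,a_1}_{\mathrm{type}(i)}(a_i)\big].$$
By (2), $\eta\Gamma\le48\sqrt8/H$. Hence all payoffs lie in $[\frac14,\frac34]$.

Let $\eta G(a)$ be player 1's gain from $Q$ at $a$, plus $1/(JR)$ times the sum of the gains of the paired players from their deviations. A non-witness cannot affect $x$, so
$$G(a)=\mathbf E\big[(QU_x)(a_1)+D_{x'}^\sigma(\phi^{x,a_1})\big].$$

For fixed $\phi\in\mathcal F$, the difference $D_x^\sigma(\phi)-D_{x'}^\sigma(\phi)$ is an average of $JR$ independent symmetric terms bounded by 8. The maximal inequality for sub-Gaussian variables [8] gives
$$\mathbf E\max_{\phi\in\mathcal F}\big(D_x^\sigma(\phi)-D_{x'}^\sigma(\phi)\big)\le8\sqrt{\frac{2\log|\mathcal F|}{JR}}\le\frac\gamma4.\tag{5}$$
Since $\Gamma\gamma=1/H$, inequalities (4) and (5) imply
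$$G(a)\ge\frac1{4H}-H^6\Pr[a_1\text{ makes a final hit}].$$
If $\mu$ is an $\varepsilon$-CE, then (1) gives $\mathbf E_\mu G\le6\varepsilon/\eta=1/(8H)$. Thus a profile drawn from $\mu$, together with fresh coins, makes a final hit with probability at least $1/(8H^7)$.

One play of this game can be simulated with at most one oracle query. Indeed, the small players' payoffs do not depend on the instance. For player 1, toss the coins and return the answer to the query made by $a_1$. If $a_1$ makes no query, return a Bernoulli variable with mean $\frac12+\eta f_x(a_1)$.

Now simulate an optimal learner, and then simulate $32H^8M$ further plays drawn from its output. If the output is an $\varepsilon$-CE, these plays make at least $4HM$ final hits in expectation. By Chebyshev's inequality, they make at least $HM$ with probability at least $3/4$. The overall probability is at least $1/2$, so Lemma 1 gives
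$$T^*+32H^8M>MKLZ/20.$$
Since $Z\ge1280H^8$, we obtain $T^*\ge MKLZ/40$. Finally, $MZ\ge A/(\varepsilon^2H^{O(1)})$, and (3) completes the proof. $\square$

It remains to prove Lemma 3. Consider a distribution on the bits of a parity tree and a threshold $\tau<1/4$. Call a node *sure* if some label has probability at least $1-\tau$, *diffuse* if every label has probability at most $\tau$, and *open* otherwise.

The *walk* starts at the root. It stops at an open node, or at the root if the root is sure. Otherwise it moves from $v$ to $v^-$ if $v$ is diffuse, and to $v^+$ if $v$ is sure.

**Lemma 4.** *The walk never reaches $\bot$, and it visits at most $2d+1$ nodes.*

For a distribution $\nu$ of $\sigma$, write $D_x^\nu=\mathbf E_\nu D_x^\sigma$, and let $\nu(e)$ be the probability that $e$ is true. Run the outer walk with $\tau=2/H$. Let $u^*$ be its last node, and let $\kappa^*$ be a most likely claim at $u^*$. The next lemma provides the bets.

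**Lemma 5.** *Suppose that $D_x^\nu(\phi)\le\gamma$ for all $\phi\in\mathcal F$. Let $e$ be a claim at a node of the outer walk, or a key with first component $\kappa^*$. Then there is $\phi^e\in(H^3/\delta)\operatorname{conv}\mathcal F$ such that, for every $\sigma$,*
$$\big|D_x^\sigma(\phi^e)-(\mathbf 1[e\text{ is true}]-\nu(e))\big|\le7H^{-9}.$$

Lemmas 1, 2, 4 and 5 are proved in the appendix.

*Proof of Lemma 3.* Suppose first that some $\phi\in\operatorname{conv}\mathcal F$ has $D_x^\sigma(\phi)\ge\gamma$ for all $\sigma$. Then (4) holds with no target, $f_x=0$ and $\phi^{x,a}=\Gamma\phi$.

Otherwise, the minimax theorem gives a distribution $\nu$, depending only on $x$, that satisfies the assumption of Lemma 5. To *stake $\theta$ on $e$* at action $a$ means to set $\phi^{x,a}=\theta\phi^e$. We use only $|\theta|\le H^7$, so $\phi^{x,a}\in\Gamma\operatorname{conv}\mathcal F$. The stake contributes $\theta(\mathbf 1[e\text{ is true}]-\nu(e))$ to (4), up to an error of $7H^{-2}$. Where no stake is specified, we set $\phi^{x,a}=0$.

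*The target.* Run the walk in inner tree $\kappa^*$ with $\tau=1/H$. Let $v^*$ be its last node, and let $c^*$ be a most likely label there. Set $e_x=(\kappa^*,v^*,c^*)$ if $v^*$ is open, and $e_x=(\kappa^*,\star,c^*)$ if $v^*$ is a sure root.

In both cases $\nu(e_x)\ge1/H$. For a seal, this follows from $\nu(e_x)\ge\nu(\kappa^*)-1/H$. Moreover, $\nu(e_x)\le1-1/H$ unless $e_x$ is a seal and $u^*$ is the outer root. In that exceptional case, every hit on $e_x$ is final.

*The function $f_x$.* List the nodes of the outer walk and then those of the inner walk, each as a singleton set. After each node other than $v^*$, insert a set of claims at that node. This set contains all of its claims if the node is diffuse, and only the chosen most likely claim otherwise. We obtain disjoint sets $S_0,\dots,S_k$ with $k\le H$, where $S_0$ consists of the outer root and $S_k=\{v^*\}$.

For $a\in S_l$ with $l<k$, let $\rho(a)$ be the rate from $a$ into $S_{l+1}$. It is a constant, or the indicator that one particular claim is true, or the indicator that it is false. Lemma 5 applies to that claim. By the definition of the walks, $\mathbf E_\nu\rho(a)\ge\rho_l$, where $\rho_l=1/H$ for the two steps out of $u^*$ and $\kappa^*$, and $\rho_l=1-2/H$ for all other steps.

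Put $f_0=1$ and $f_{l+1}=(1+4/H)f_l/\rho_l$. Let $f_x$ equal $f_l$ on $S_l$ and vanish elsewhere. Then
$$1\le f_l\le H^2\Big(\frac{1+4/H}{1-2/H}\Big)^H\le H^3.$$

*Actions other than probes.* At most two true keys generate jumps from $a$ to probes. A jump for a key other than $e_x$ matches $e_x$ with probability at most $H/q\le H^{-9}$. Therefore
$$(QU_x)(a)\ge(Qf_x)(a)-2H^{-2}+H^6\,\mathbf 1[a=v^*\text{ and }e_x\text{ is true}].\tag{6}$$
There are three cases.

- Suppose that $a$ lies in no $S_l$. Then $f_x(a)=0$, and the jump to the outer root gives $(Qf_x)(a)\ge1/H$.
- Suppose that $a\in S_l$ with $l<k$. Then $(Qf_x)(a)\ge\rho(a)f_{l+1}-(1+3/H)f_l$. A stake of $0$ or $\pm f_{l+1}$ contributes $(\mathbf E_\nu\rho(a)-\rho(a))f_{l+1}$. The sum is at least $f_l/H\ge1/H$.
- Suppose that $a=v^*$. Then $(Qf_x)(a)\ge-2H^3$. Stake $-H^5$ on $e_x$. If $e_x$ is false, the stake contributes at least $H^4$. If $e_x$ is true, it contributes at least $-H^5$, and (6) supplies $H^6$. Either way, the sum exceeds 1.

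*Probes.* The only jump is to the outer root, so $(QU_x)(a)=(1-U_x(a))/H$. This equals $1/H$ if $a$ does not match $e_x$. If $a$ matches, stake $H^7$ on $e_x$.

- Without a hit, $(QU_x)(a)=1/H+H^7$, and the stake contributes at least $-H^7$.
- With a hit, $(QU_x)(a)=1/H-H^6$, and the stake contributes $H^7(1-\nu(e_x))$. This contribution is nonnegative, and it is at least $H^6$ unless the hit is final.

In all cases, the left side of (4) is at least $1/H-9H^{-2}-H^6\,\mathbf 1[a\text{ makes a final hit}]$. $\square$

## 5 Matching Algorithms

We use two known guarantees. First, there is a bandit algorithm with expected external regret $O(\sqrt{A\ell})$ over $\ell$ steps [5]. Second, there is a deterministic full-information algorithm [7] whose distributions $p^s$ satisfy
$$\sum_{s=1}^S\sum_bp^s(b)\big(g^s(F(b))-g^s(b)\big)=O(\sqrt{SB\log B})\tag{7}$$
for all $F$ and all $g^1,\dots,g^S\in[0,2]^B$.

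By rescaling, it suffices to obtain accuracy $O(\varepsilon)$ when $\varepsilon$ is below a small constant.

**Algorithm 1** (two time scales). Play $S=\lceil B\Lambda/\varepsilon^2\rceil$ epochs of length $\ell=\lceil A\Lambda/\varepsilon^2\rceil$. In epoch $s$:

1. Player 1 runs a fresh copy of the bandit algorithm.
2. Each small player takes $p^s$ from its own copy of the full-information algorithm. It plays independently from $\tilde p^s=(1-\varepsilon)p^s+\varepsilon\cdot\mathrm{uniform}$ throughout the epoch.
3. From its reward $r^t$, each small player $i$ forms $\hat r^t(b)=r^t\,\mathbf 1[a_i^t=b]/\tilde p^s(b)$. At the end of the epoch it feeds the average of these vectors, clipped at 2, to its copy.

*Proof of Theorem 2(a).* Let $T=S\ell$. In epoch $s$, player 1 faces a stochastic bandit with some mean vector $g^s$. The nonnegative quantity $\sum_s\sum_{t\in\text{epoch }s}(\max_bg^s(b)-g^s(a_1^t))$ has expectation $O(S\sqrt{A\ell})=O(\varepsilon T)$. By Azuma's inequality and a union bound over swap functions, player 1's swap regret exceeds this quantity by at most $O(\sqrt{TA\log A})$ with probability $0.95$. Together with Markov's inequality, this bounds its swap regret by $O(\varepsilon T)$ with probability $0.9$.

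For a small player, $\hat r^t(b)$ has conditional mean at most 1. Its size and conditional variance are at most $B/\varepsilon$. By Freedman's inequality, a given epoch average exceeds 2 with probability $\exp(-\Omega(\Lambda/\varepsilon))$. Hence, with probability $0.9$, no clipping occurs.

Fix a small player $i$ and a map $F$. For $t$ in epoch $s$, put
$$X_t=u_i(F(a_i^t),a_{-i}^t)-u_i(a^t)-\sum_bp^s(b)\big(\hat r^t(F(b))-\hat r^t(b)\big).$$
The conditional mean of $X_t$ is at most $\|\tilde p^s-p^s\|_1\le2\varepsilon$. Its size and conditional variance are $O(B/\varepsilon)$. Freedman's inequality and a union bound over the at most $mB^B$ pairs $(i,F)$ give, with probability $0.9$,
$$\sum_tX_t\le2\varepsilon T+O\big(\sqrt{TB^2\Lambda/\varepsilon}+B^2\Lambda/\varepsilon\big)=O(\varepsilon T).$$
Adding $\ell$ times (7) bounds every small player's swap regret by $O(\varepsilon T)$. $\square$

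*Proof of Theorem 2(b).* For $i\ge2$ and $b\in\{0,1\}$, put $g_{i,b}(\mu)=\mathbf E_\mu[u_i(b,a_{-i})-u_i(a)]$. Let $\Sigma$ be the simplex on these $2(m-1)$ coordinates.

Given $w\in\Sigma$, let each small player $i$ independently play $b$ with probability proportional to $w_{i,b}$, or arbitrarily if both weights vanish. Let player 1 play an $\varepsilon$-best response. The resulting distribution $\mu$ satisfies $\langle w,g(\mu)\rangle=0$. With $O((A+m)\Lambda/\varepsilon^2)$ plays, we can find the response and an estimate $\hat g$ with entries in $[-1,1]$ and $\|\hat g-g(\mu)\|_\infty\le\varepsilon$. By Hoeffding's inequality, this succeeds in all the iterations below with probability at least $2/3$.

Start with the set $\Sigma$. In iteration $k$, apply the procedure to the centroid of the current set, obtaining $\mu_k$ and $\hat g_k$. Then keep only the points $w$ with $\langle w,\hat g_k\rangle\ge2\varepsilon$. The centroid is removed, so Grünbaum's theorem [13] shows that at most a fraction $1-1/e$ of the volume remains. Stop when the relative volume falls below $(\varepsilon/4)^{2m}$. This takes $O(m\Lambda)$ iterations.

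No $w$ satisfies $\langle w,\hat g_k\rangle\ge3\varepsilon$ for all $k$, since otherwise the remaining set would contain $(1-\varepsilon/4)w+(\varepsilon/4)\Sigma$. By the minimax theorem, some mixture of the $\mu_k$ has $g_{i,b}\le4\varepsilon$ for all $i,b$. The gain from exchanging two actions is $g_{i,0}+g_{i,1}$. Player 1 gains at most $\varepsilon$ in each component. The mixture is therefore an $8\varepsilon$-CE. $\square$

The algorithm of Song et al. [25], with one state and horizon one, finds an $\varepsilon$-CE in $O(A^2\Lambda/\varepsilon^2+A\Lambda^3/\varepsilon)$ plays. As they note, their result extends to random rewards. Combining this with Theorems 1 and 2 gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$T^*=\tilde\Theta\Big(\min\Big\{\frac{A^2}{\varepsilon^2},\frac{AB}{\varepsilon^4}\Big\}\Big)\quad\text{if }m\ge\min\{A/B,\varepsilon^{-2}\}^2,$$
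$$T^*=\tilde\Theta\Big(\frac A{\varepsilon^2}\min\Big\{A,\,m,\,\frac1{\varepsilon^2}\Big\}\Big)\quad\text{if }B=2.$$

## 6 Conclusion

We determined, up to logarithmic factors, the sample complexity of correlated equilibria in games with many players. Swap-regret minimization is optimal for $\varepsilon\le\sqrt{B/A}$. For larger $\varepsilon$ in the range of Theorem 1, the optimal rate is $AB/\varepsilon^4$. Uncoupled dynamics attain both rates, so central control saves at most logarithmic factors. The present argument does not cover a constant number of players, and it does not give the exact dependence on $m$ for general $B$.

## A Proof of lemmas

### A.1 Proof of Lemma 1

Write $N(X)$ for the number of queries that fall in a set $X$. Let $(I,I')$ be an exchangeable pair of uniformly random instances. Suppose that their oracles differ only on $X\cup X'$, where $X=X(I,I')$ and $X'=X(I',I)$. We claim that, for a run on $I$ and any integer $n\ge1$,
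$$\Pr[N(X)\ge n]\le2\Pr[N(X')\ge n]+3\Delta\sqrt n.\tag{8}$$

To see this, stop the run when a query first brings either count to $n$, before that query is answered. Let $\mathcal E$ and $\mathcal E'$ be the events that the run is stopped with the count of $X$, respectively $X'$, equal to $n$. Fewer than $2n$ answered queries lie in $X\cup X'$. Each contributes at most $16\Delta^2/3$ to the KL divergence. By the chain rule and Pinsker's inequality, for fixed $(I,I')$ the two stopped runs are within total variation distance $3\Delta\sqrt n$.

By exchangeability, the probability of $\mathcal E$ in the run on $I'$ equals that of $\mathcal E'$ in the run on $I$. Hence $\Pr[\mathcal E]\le\Pr[\mathcal E']+3\Delta\sqrt n$. Since $N(X)\ge n$ implies $\mathcal E\cup\mathcal E'$, inequality (8) follows.

*Inner trees.* Let $s_\kappa$ be the query consisting of the seal of $\kappa$ with the correct inner root label and the index $\pi(\kappa,\star)$. It is defined whether or not $\kappa$ is true.

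Fix $\kappa$. Obtain $I'$ by flipping a uniformly random leaf of inner tree $\kappa$, and redrawing $\pi(\kappa,v)$ for $v=\star$ and for all nodes $v$ containing that leaf. Let $X$ consist of $s_\kappa$ and the hits at those nodes, all computed in $I$.

Given $I$, property (P2) shows that any fixed query lies in $X'$ with probability at most $1/(LZ)$. It can do so only if its key begins with $\kappa$. Let $N_\kappa$ count such queries. Given $I$, the run is independent of $I'$. Thus (8) and Markov's inequality give
$$\Pr[N(\{s_\kappa\})\ge M]\le\frac{2\,\mathbf E[N_\kappa]}{MLZ}+3\Delta\sqrt M.\tag{9}$$

*Outer tree.* Now obtain $I'$ by flipping a uniformly random outer leaf. Let $X$ contain $s_\kappa$ for each $\kappa$ that is true in $I$ and false in $I'$. The final hit belongs to $X$, and $|X'|\le H$. By (P2), each $s_\kappa$ belongs to $X'$ with probability at most $1/K$, given $I$ and the run.

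There are at most $KH$ outer claims, and $\sum_\kappa N_\kappa\le MKLZ/20$. Hence (9) gives
$$\Pr[N(X')\ge HM]\le\frac1K\sum_\kappa\Pr[N(\{s_\kappa\})\ge M]\le0.1+3H\Delta\sqrt M.$$
Applying (8) with $n=HM$ bounds the probability of $HM$ final hits by $0.2+9H\Delta\sqrt M\le0.29$. $\square$

### A.2 Proof of Lemma 2

Choose $W$ with independent uniform signs. For a unit vector $g$, Khintchine's inequality gives $\mathbf E|(Wg)_j|\ge1/\sqrt2$. Symmetrization and contraction [8] give
$$\mathbf E\sup_{\|g\|_2=1}\Big(\mathbf E|(Wg)_1|-\frac1J\|Wg\|_1\Big)\le2\sqrt{|E|/J}=0.2.$$
So some $W$ satisfies $\|Wg\|_1/J\ge\|g\|_2/2$ for all $g$. The left side is the support function of $\{W^\top y/J:y\in[-1,1]^J\}$. This convex set therefore contains the Euclidean ball of radius $1/2$. At most $2L$ keys beginning with $\kappa$ are true, so the required vector has norm at most $\delta\sqrt{2L}=1/2$. $\square$

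### A.3 Proof of Lemma 4

A leaf has only two possible labels, so a diffuse node has a left child. The walk reaches a right child only when its parent is diffuse and its sibling is sure. If the right child were also sure, then by (P1) the parent would have a label of probability at least $1-2\tau>\tau$, a contradiction. Thus every move is defined. The depth increases at least once in every two moves. $\square$

### A.4 Proof of Lemma 5

Let $\gamma_j$ be the maximum of $|\mathbf E_\nu\mathbf E_{a\sim x_j}(Q_j^\sigma\psi)(a)|$ over basic functions $\psi$. The components of a tuple in $\mathcal F$ can be chosen separately, so $\frac1J\sum_j\gamma_j\le\gamma$.

We first show that all types put nearly the same mass on the relevant actions. Let $u_0$ be the outer root, and let $x_j(u,\cdot)$ be the total mass of the claims at $u$. Apply the definition of $\gamma_j$ to the basic indicators. Each of the following then holds up to an additive error of $\gamma_j$, whenever the nodes involved exist:
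$$
\begin{aligned}
(1+1/H)\,x_j(u_0)&\approx1/H,\\
(1+2/H)\,x_j(u,b)&\approx\nu(u,b)\,x_j(u),\\
(1+2/H)\,x_j(u,\cdot)&\approx x_j(u),\\
(1+1/H)\,x_j(u^+)&\approx\textstyle\sum_b\nu(u,b)\,x_j(u,b),\\
(1+1/H)\,x_j(u^-)&\approx x_j(u,\cdot)-\textstyle\sum_b\nu(u,b)\,x_j(u,b),\\
x_j(\text{block }\kappa)/H&\approx x_j(\kappa)/H.
\end{aligned}
$$
Since $\sum_b\nu(u,b)=1$, it follows that $|x_j(u^\pm)-c_u^\pm x_j(u)|\le3\gamma_j$, where
$$c_u^+=\frac{\sum_b\nu(u,b)^2}{(1+1/H)(1+2/H)},\qquad c_u^-=\frac{1-\sum_b\nu(u,b)^2}{(1+1/H)(1+2/H)}.$$

These factors do not depend on $j$. Those used along the outer walk lie in $[1-7/H,1]$. By induction, each node $u$ of the walk has a number $w_u=\Omega(1/H)$ such that
$$|x_j(u)-w_u|\le(6d_1+1)\gamma_j\le H\gamma_j.$$
Put $w^*=w_{u^*}\nu(\kappa^*)/(1+2/H)$. Then $w^*\ge H^{-3}$ and
$$|x_j(\text{block }\kappa^*)-w^*|\le3H\gamma_j.$$

Suppose that $e$ is a claim at a node $u$ of the outer walk. Let every $\phi_j$ be the indicator of $e$. The total rate out of $e$ does not depend on $\sigma$, so
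$$D_x^\sigma(\phi)-D_x^\nu(\phi)=\big(\mathbf 1[e\text{ is true}]-\nu(e)\big)\,\frac1J\sum_jx_j(u).$$
As $|D_x^\nu(\phi)|\le\gamma$, the value $D_x^\sigma(\phi)$ is within $(H+1)\gamma$ of $w_u(\mathbf 1[e\text{ is true}]-\nu(e))$. Take $\phi^e=\phi/w_u$.

Suppose instead that $e=(\kappa^*,v,c)$. Let $\phi_j=W_{j,(v,c)}\psi_{\kappa^*}$. Only the redrawing of the sign contributes a term that depends on $\sigma$, so
$$D_x^\sigma(\phi)-D_x^\nu(\phi)=\frac1J\sum_jx_j(\text{block }\kappa^*)\,W_{j,(v,c)}\big(y_j^{\sigma,\kappa^*}-\mathbf E_{\sigma'\sim\nu}\,y_j^{\sigma',\kappa^*}\big).$$
Replacing the block masses by $w^*$ changes this by at most $6H\gamma$. By Lemma 2, $D_x^\sigma(\phi)$ is therefore within $7H\gamma$ of $w^*\delta(\mathbf 1[e\text{ is true}]-\nu(e))$. Take $\phi^e=\phi/(w^*\delta)$.

In both cases the divisor is at least $\delta/H^3$. The error is thus at most $7H^4\gamma/\delta=7H^{-9}$. $\square$

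### A.5 The case $B<8$

Delete the outer tree and put $K=1$. Keep one inner tree, and declare its index $\kappa$ true. A hit on its seal is final. Small players have only the two actions $(\kappa,\pm1)$, and their only jump is the redrawing of the sign. The inner root replaces the outer root in player 1's deviation.

Let $\mathcal F$ consist only of the tuples $\pm(W_{j,(v,c)}\psi_\kappa)_j$ with $(v,c)\in E$. All block masses equal 1, so the last calculation in A.4 proves Lemma 5 with $w^*=1$. The proof of Lemma 3 applies with the outer walk omitted. Lemma 1 follows directly from (9).

Now $\log|\mathcal F|\le H$, so $R=\lceil H^2/(J\gamma^2)\rceil$ suffices in (5). The game uses $1+2JR\le LH^{30}$ players. The last term in (2) can therefore be replaced by $m/H^{30}$. The rest of the proof is unchanged, and it gives Theorem 1 for $B<8$ with $m$ in place of $\sqrt m$. $\square$
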